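\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nuclear Norm Completions of an Impulse Response\\ Have Nearly Linear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extend $n$ arbitrary real numbers to an infinite impulse response whose Hankel matrix has the least possible nuclear norm. We prove that the result is always a finite-dimensional system. Its order is $O(n\log n)$, its poles lie in the disc of radius $\exp(-2/(\ee n))$, and the peak group delay of its poles is $O(n\log n)$. The stability margin is optimal up to a constant, and the other two bounds up to the logarithm. Since the data are arbitrary, the same conclusions hold for nuclear norm regularization of noisy measurements. It also follows that for every stable system of finite order, whatever its residues, the number of entries needed for exact recovery equals its peak group delay up to a logarithmic factor.
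\end{abstract}

\section{Introduction}

The order of a linear system is the rank of its Hankel matrix, and since \cite{FHB} it has been common to look for models of low order by minimizing the nuclear norm. The most basic instance is partial realization, where the first $n$ entries of an impulse response are known and the others have to be filled in. Dai and Pelckmans \cite{DP} proved that the heuristic, applied to the $n\times n$ Hankel matrix, is exact for one stable real pole. They observed that two poles can defeat it, and they asked which multiple-pole systems are recovered and what can be said about noisy data. Usevich and Comon \cite{UC} proved recovery for several poles in a sufficiently small disc, and Gillard and Usevich \cite{GU} treated rectangular matrices. For several poles, these results are sufficient conditions which presuppose exact data of low order. The theory of matrix completion from random samples \cite{CR} also starts from a hidden matrix of low rank.

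This paper asks instead which systems the heuristic is able to return. The setting is the following:
(1) the $n$ given entries are arbitrary real numbers;
(2) the whole impulse response is completed, so that the objective is the sum of the Hankel singular values of the model.
This is the penalty discussed in \cite{SBTR,PCCDL}. Finite Hankel matrices approximate it, in a sense made precise in Section 3.

The penalty is used in order to obtain models of low order. Yet, to our knowledge, it was not known that a minimizer has finite order at all. For the $H^\infty$ norm, the corresponding statement is the theorem of Carath\'eodory and Fej\'er \cite{CF}. The atomic norm of \cite{SBTR} is built from first order systems, but it is only equivalent to the nuclear norm, and equivalent norms need not have the same minimizers. General representer theorems \cite{BC} describe a minimizer through extreme points of the unit ball, and do not bound the rank of these points. We prove finiteness, a nearly optimal bound on the order, and a stability margin. The bounds also give a necessary condition for exact recovery which applies to every individual system and is tight up to logarithms.

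Section 2 states and proves the results. Section 3 discusses their sharpness, finite matrices and open questions. Five technical Facts are proved in the Appendix.

The notation is as follows. A sequence $(f_k)$ is identified with $f(z)=\sum f_kz^k$, so that $\ell^2(\{0,1,\dots\})$ is the Hardy space $H^2\subset L^2(dm)$, where $dm$ is normalized arc length on the unit circle. Its norm is $\|\cdot\|$. The nuclear, spectral and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The projections $P_+$, $P_-$ and $\Pi$ of $L^2$ keep the Fourier coefficients with $k\ge0$, $k<0$ and $k<n$, respectively. We write $T_fu=P_+(fu)$ for a Toeplitz operator, $S=T_z$ for the shift, and $\Gamma_h=(h_{i+j})_{i,j\ge0}$ for a Hankel matrix; thus $\Gamma_hS=S^*\Gamma_h$. For $|z|<1$, the reproducing kernel is $k_z(\eta)=(1-\bar z\eta)^{-1}$ and the Poisson kernel is $\omega_z(\eta)=(1-|z|^2)/|\eta-z|^2$. The letters $c,C$ denote positive absolute constants which may change from line to line.

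\section{Results}

Suppose that $h$ is real and that $\Gamma_h$ is bounded and has finite rank $r$. By the theorems of Kronecker and Beurling \cite{Pel}, the transfer function $\sum h_kz^{-k-1}$ is rational of order $r$, with poles $\lambda_1,\dots,\lambda_r$ in the open disc. Moreover $\ker\Gamma_h=BH^2$, where $B(z)=\prod(z-\lambda_i)/(1-\bar\lambda_iz)$. The range $\K=H^2\ominus BH^2$ consists of the polynomials of degree less than $r$ divided by $\prod(1-\bar\lambda_iz)$. The \emph{group delay of the poles} is that of the all-pass filter $B$:
\begin{equation}\label{eq:tau}
\tau_h(\zeta)=\sum_{i=1}^r\frac{1-|\lambda_i|^2}{|\zeta-\lambda_i|^2}=\sum_{j=1}^r|u_j(\zeta)|^2,\qquad|\zeta|=1,
\end{equation}
where $(u_j)$ is any orthonormal basis of $\K$. Its mean over the circle is $r$.

\begin{Theorem}\label{thm:main}
Let $n\ge1$ and $g_0,\dots,g_{n-1}\in\R$. Let $h$ be any minimizer, over real sequences, of
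\begin{equation}\label{eq:opt}
\|\Gamma_h\|_*\quad\text{subject to}\quad h_k=g_k\ \ (0\le k<n).
\end{equation}
Then $\Gamma_h$ has finite rank $r$, and:
\begin{itemize}
\item[(a)] every pole satisfies $|\lambda_i|\le\exp(-2/(\ee n))$;
\item[(b)] $r\le\max_\zeta\tau_h(\zeta)\le Cn\log(2n)$.
\end{itemize}
\end{Theorem}

Minimizers exist, because the nuclear norm bounds the entries and is lower semicontinuous under entrywise convergence.

\begin{Remark}
Let $\ell:\R^n\to\R$ be any loss function and let $\alpha>0$. A minimizer of $\ell(h_0,\dots,h_{n-1})+\alpha\|\Gamma_h\|_*$ solves \eqref{eq:opt} for its own first $n$ entries, so Theorem \ref{thm:main} applies to it. This covers regularized least squares based on the first $n$ outputs of a system initially at rest, for every input, noise realization and value of $\alpha$.
\end{Remark}

\begin{Theorem}\label{thm:rec}
Let $g\neq0$ be the impulse response of a stable real system of finite order, and put $\tau=\max_\zeta\tau_g(\zeta)$.
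\begin{itemize}
\item[(i)] If $n<c\,\tau/\log(2\tau)$, then $g$ is not a minimizer of \eqref{eq:opt}.
\item[(ii)] If $n\ge C\tau\log(2\tau)$, then $g$ is the unique minimizer of \eqref{eq:opt}.
\end{itemize}
\end{Theorem}

The substance of Theorem \ref{thm:rec} is part (i), which holds for every choice of residues. Part (ii) is an application of the certificate method of \cite{DP,UC}. It is included to show that (i) is nearly tight, and we have not tried to optimize it.

\subsection{Proof of Theorem 1}

The plan is as follows. Lemma \ref{lem:cert} attaches to a minimizer a certificate, which is described by a polynomial of degree less than $n$. Lemma \ref{lem:fin} shows that every singular vector, however small its singular value, has a definite correlation with this polynomial. This gives finite rank. Lemma \ref{lem:loc} localizes that estimate in frequency, and gives (a). For (b), we sweep a threshold $\ee^{-x}$ through the singular values. Lemmas \ref{lem:decay} and \ref{lem:life} bound the measure of the set of $x$ for which a given point of the disc is active, and Lemma \ref{lem:sum} bounds the group delay by the total activity.

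We use the following classical results; see \cite{HMW} for (i) and \cite{FS} for (ii).

\begin{Proposition}\label{prop:cl}
(i) $P_\pm$ are bounded on $L^4(dm)$, and on $L^4(|\eta-\zeta|^2dm(\eta))$ for $|\zeta|=1$.

(ii) For real $\beta\in L^2(\R)\cap L^\infty(\R)$ let $\beta^\#(u)=\sup_{I\ni u}\inf_{a\in\R}|I|^{-1}\int_I|\beta-a|$, where $I$ runs over open intervals. Then $\int(\beta^\#)^2\le C\int\beta^2$ and $\int\beta^4\le C\int(\beta^\#)^4$.
\end{Proposition}

Fix a minimizer $h\ne0$, and put $\Gamma=\Gamma_h$ and $\Sigma=(\Gamma^2)^{1/2}$. Choose real orthonormal eigenvectors $u_j$ for all the nonzero eigenvalues $\mu_j$ of $\Gamma$, and put $s_j=|\mu_j|$.

\begin{Lemma}\label{lem:cert}
There are a real symmetric $M$ with $\|M\|_2\le1$ and a real polynomial $p$ of degree less than $n$ such that
\begin{equation}\label{eq:cert}
Mu_j=\sgn(\mu_j)u_j,\qquad \tr(M\Gamma_v)=\sum_{k<n}p_kv_k\quad\text{whenever }\|\Gamma_v\|_*<\infty.
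\end{equation}
Moreover, $\sum_{i+j=k}M_{ij}=p_k$ for all $k\ge0$, and $|p|\le\ee n/2$ on the unit circle.
\end{Lemma}

\begin{proof}
The distance from $\Gamma$ to the space of nuclear $\Gamma_v$ with $v_0=\dots=v_{n-1}=0$ is $\|\Gamma\|_*$. By the Hahn--Banach theorem, some real contraction $M$ annihilates this space and has $\tr(M\Gamma)=\|\Gamma\|_*$. Replace $M$ by its symmetric part. The equality $\sum\mu_j\ip{Mu_j}{u_j}=\sum|\mu_j|$ forces $Mu_j=\sgn(\mu_j)u_j$. Taking $v=z^k$ identifies $p_k$ as an antidiagonal sum.

Consequently $p(z)=\ip{Mk_{\bar z}}{k_z}$, and $|p(z)|\le(1-|z|^2)^{-1}$. This settles $n=1$. For $n>1$, put $\rho^2=(n-1)/(n+1)$. The maximum principle for $z^{n-1}p(1/z)$ gives, on the unit circle,
\[
|p|\le\frac{\rho^{1-n}}{1-\rho^2}=\frac12\exp\Big(\frac12\int_{n-1}^{n+1}(1+\log t)\,dt\Big)\le\frac{\ee n}2.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:fin}
$|\ip{\Gamma_pu_j}{u_j}|\ge1$ for every $j$. Hence $\rank\Gamma\le\|\Gamma_p\|_*<\infty$.
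\end{Lemma}

\begin{proof}
Write $u=u_j$ and $\mu=\mu_j$. We first check that $T_u$ is bounded. Two adjacent diagonals of the nuclear matrix $\Gamma$ contain all the entries of $h$, so $h\in\ell^1$. Split $h=h'+h''$, where $h'$ has finite support and $\sum|h''_k|<|\mu|$. Then $(\mu-\Gamma_{h''})u=\Gamma_{h'}u$ has finite support, and the Neumann series of $(\mu-\Gamma_{h''})^{-1}$ converges on both $\ell^1$ and $\ell^2$. Thus $u\in\ell^1$.

The equation $\Gamma u=\mu u$ gives $\mu\Gamma_u=\Gamma T_u=T_u^*\Gamma$. Splitting the convolution as
\[
(u^2)_{i+l}=\sum_{a=0}^lu_{i+a}u_{l-a}+\sum_{a=1}^iu_{i-a}u_{l+a}
\]
gives $\Gamma_{u^2}=\Gamma_uT_u^*+T_uSS^*\Gamma_u$. In particular, $\Gamma_{u^2}$ is nuclear. Since $M\Gamma=\Gamma M=\Sigma$, equation \eqref{eq:cert} yields
\[
\mu\ip{\Gamma_pu}{u}=\mu\tr(M\Gamma_{u^2})=\tr(\Sigma T_uT_u^*)+\tr(\Sigma T_uSS^*T_u^*)\ge\ip{\Sigma u}{u}=|\mu|.
\]
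Finally, $\sum_j|\ip{\Gamma_pu_j}{u_j}|\le\|\Gamma_p\|_*$.
\end{proof}

The range $\K$ of $\Gamma$ is therefore finite-dimensional. Let $P$ be the orthogonal projection onto $\K$; it commutes with $M$. On $\K$, where $\Sigma$ is invertible, define
\[
J=M|_\K,\qquad Z=PS|_\K,\qquad A=\Sigma^{1/2}Z\Sigma^{-1/2}.
\]
Here $Z^*=S^*|_\K$ and $Z^a=PS^a|_\K$ for $a\ge0$. The eigenvalues of $A$ are the poles. From $\Gamma Z=Z^*\Gamma$ and $\Gamma=J\Sigma$ we get
\begin{equation}\label{eq:sim}
Z^a=\Sigma^{-1/2}A^a\Sigma^{1/2},\qquad JZ^{*a}J=\Sigma^{1/2}A^a\Sigma^{-1/2}.
\end{equation}
Let $\sum'$ denote a sum over nonnegative indices, with a factor $1/2$ for each index equal to zero. For $|\eta|=1$, $y\in\K$ and $t\in\R$, put
\[
F(\eta)={\sum_a}'\bar\eta^aA^a,\qquad y_t=\Sigma^{it}y,\qquad d\nu(t)=\frac{dt}{\cosh\pi t},\qquad\psi_\sigma(s)=\frac{2\sqrt{s\sigma}}{s+\sigma}.
\]
The measure $\nu$ has mass one. We need two facts, the first of which is the standard integral formula for the Lyapunov equation \cite{Bh}.

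\begin{itemize}
\item \emph{Fact 1:} For every operator $W$ on $\K$,
\[
\int\ip{(\Sigma^{-1/2}W\Sigma^{1/2}+\Sigma^{1/2}W\Sigma^{-1/2})y_t}{y_t}\,d\nu(t)=2\ip{Wy}{y}.
\]
\item \emph{Fact 2:} $4\re\ip{F(\eta)y}{y}\ge|(\psi_\sigma(\Sigma)y)(\eta)|^2$ for every $\sigma>0$.
\end{itemize}

\begin{Lemma}\label{lem:loc}
Let $\xi\ge0$ be a smooth function on the circle, with Fourier coefficients $\xi_k$, and put $[\xi]=\sum|k||\xi_k|$. For every $y\in\K$,
\begin{equation}\label{eq:loc}
\int\xi\,(\|Fy\|^2+\|F^*y\|^2)\,dm+\Big(\frac{\xi_0}2-[\xi]\Big)\|y\|^2\le\frac{\ee n}2\,\|y\|\sup_t\|\Pi(\xi y_t)\|.
\end{equation}
\end{Lemma}

\begin{proof}
Set $p_k=0$ for $k<0$. For $f\in\K$ define
\[
L(f)=\sum_{i\ge0}\sum_{j\in\Z}p_{i+j}(\xi f)_j\overline{(Jf)_i}.
\]
Only indices $j<n$ contribute, and the matrix $(p_{i+j})_{i,j\in\Z}$ has norm $\max_{|\eta|=1}|p(\eta)|$. Thus
\begin{equation}\label{eq:Lup}
|L(f)|\le\tfrac12\ee n\,\|f\|\,\|\Pi(\xi f)\|.
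\end{equation}
Let $S_a=S^a$ and $S_{-a}=S^{*a}$ for $a\ge0$. Then
\begin{equation}\label{eq:Lsum}
L(f)=\sum_{a,b\in\Z}\xi_{a+b}\ip{MS_af}{S_bJf}.
\end{equation}
Indeed, the coefficient of $f_l\overline{(Jf)_i}$ on the right is $\sum_{i',j'}M_{i'j'}\xi_{i'+j'-i-l}=\sum_kp_k\xi_{k-i-l}$. The sums converge absolutely, because $\xi$ is smooth and elements of $\K$ decay exponentially.

Split \eqref{eq:Lsum} into four quadrants, using the weights of $\sum'$ on the axes. In the two quadrants where $a$ and $b$ have the same sign, the terms with $a+b=k\ne0$ have total weight $|k|$, and the origin contributes $\xi_0\|f\|^2/2$. The real part of these two quadrants is therefore at least $(\xi_0/2-[\xi])\|f\|^2$. By \eqref{eq:sim} and its adjoint, the other two quadrants are
\begin{align*}
{\sum_{a,b}}'\xi_{a-b}\ip{JZ^bJZ^af}{f}&=\ip{\Sigma^{-1/2}W_1\Sigma^{1/2}f}{f},& W_1&=\int\xi F^*F\,dm,\\
{\sum_{a,b}}'\xi_{b-a}\ip{JZ^{*b}JZ^{*a}f}{f}&=\ip{\Sigma^{1/2}W_2\Sigma^{-1/2}f}{f},& W_2&=\int\xi FF^*\,dm.
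\end{align*}
Now take $f=y_t$ and integrate the real parts against $\nu$. For Hermitian $W$, the two terms in Fact 1 are complex conjugates. So these two quadrants contribute $\ip{(W_1+W_2)y}{y}$, and comparison with \eqref{eq:Lup} proves \eqref{eq:loc}.
\end{proof}

With $\xi=1$, Lemma \ref{lem:loc} gives
\[
\|y\|^2+\sum_{a\ge1}(\|A^ay\|^2+\|A^{*a}y\|^2)\le\frac{\ee n}2\|y\|^2.
\]
If $Ay=\lambda y$ and $\|y\|=1$, then $\|A^{*a}y\|\ge|\ip{y}{A^ay}|=|\lambda|^a$. Hence $(1+|\lambda|^2)/(1-|\lambda|^2)\le\ee n/2$. With $t=2/(\ee n)$, this says that $|\lambda|^2\le(1-t)/(1+t)\le\ee^{-2t}$, which is (a).

We turn to (b). For $x\in\R$ define, on $H^2$,
\[
R_x=(I+\ee^{2x}\Gamma^2)^{-1},\qquad G_x=R_x(I-R_x)=-\tfrac12\partial_xR_x.
\]
The operator $R_x$ selects the singular values below $\ee^{-x}$, and $G_x$ those near $\ee^{-x}$. The next fact rests on the identity $S^*\Gamma^2S=\Gamma^2-hh^*$, which is familiar from the inverse spectral theory of Hankel operators \cite{MPT,GG}.

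\begin{itemize}
\item \emph{Fact 3:} $R_x=T_\Theta T_\Theta^*$, where $\Theta=\Theta_x$ is a row of two rational functions without poles in the closed disc. It depends continuously on $x$, and its Euclidean norm satisfies $|\Theta|=1$ on the circle.
\end{itemize}

On the circle, $E=E_x=\Theta^*\Theta$ is thus an orthogonal projection of rank one in $\C^2$, and
\begin{equation}\label{eq:G}
T_\Theta^*T_\Theta=T_E,\qquad G_x=T_\Theta(I-T_E)T_\Theta^*,\qquad T_\Theta^*k_z=\Theta(z)^*k_z.
\end{equation}
For a unit vector $\vv\in\C^2$ we have $|(I-E)\vv|^2=1-|\Theta\vv|^2=\|E-\vv\vv^*\|_2^2$. Define
\begin{equation}\label{eq:V}
\varphi_x(z)=|\Theta_x(z)|^2=\frac{\ip{R_xk_z}{k_z}}{\|k_z\|^2},\qquad
V_x(z)=\min_{|\vv|=1}\int\|E_x-\vv\vv^*\|_2^2\,\omega_z\,dm.
\end{equation}
The \emph{activity} $V_x(z)$ measures the oscillation of $E_x$ as seen from $z$. It is the smaller eigenvalue of the matrix $\int E_x\omega_z\,dm$, whose trace is one.

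\begin{Lemma}\label{lem:decay}
$\varphi_x(z)\le\exp\big(-2\int_{-\infty}^xV_{x'}(z)\,dx'\big)$.
\end{Lemma}

\begin{proof}
We have $0<\varphi_x\le1$, and \eqref{eq:G} gives
\[
-\partial_x\varphi_x(z)=2\int|(I-E)\Theta(z)^*|^2\,\omega_z\,dm\ge2V_x(z)\varphi_x(z).\qedhere
\]
\end{proof}

The next lemma is the main step. Activity at $z$ makes $\varphi_x$ decay near $z$, and once $\varphi_x$ is very small there, Lemma \ref{lem:loc} rules out further activity.

\begin{Lemma}\label{lem:life}
For each $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $|z|<1$, $\delta=1-|z|$ and $\X=\{x:V_x(z)\ge\varepsilon\}$. Then the Lebesgue measure of $\X$ is at most $C_\varepsilon n\delta$, and $\X$ is empty if $n\delta<1/C_\varepsilon$.
\end{Lemma}

\begin{proof}
All numbered constants in this proof depend only on $\varepsilon$. Write $z=(1-\delta)\ee^{i\theta_0}$, and let $d(\theta)$ be the distance from $\theta$ to $\theta_0$ modulo $2\pi$. Fix $x\in\X$.

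\emph{Step 1: a test vector.} Activity produces a function which is concentrated near $\theta_0$.
\begin{itemize}
\item \emph{Fact 4:} There is $f=(I-R_x)R_x^{1/2}w\in\K$, with $\|w\|\le1$, such that $\int_{d(\theta)\le C_1\delta}|f|^4\,dm\ge c_1/\delta$.
\end{itemize}
Put $\sigma=\ee^{-x}$ and $y=\psi_\sigma(\Sigma)^{-1}f$. On an eigenvector of $\Sigma$ with eigenvalue $\sigma u$, the map $w\mapsto y$ is multiplication by
\[
\frac{u^{3/2}(1+u)}{2(1+u^2)^{3/2}}\le(1+u^2)^{-1/4}.
\]
Hence $y_t=R_x^{1/4}w_t$ with $\|w_t\|\le1$. It follows that $\|y\|\le1$ and, for $|z'|<1$,
\begin{equation}\label{eq:small}
|y_t(z')|^2\le\ip{R_x^{1/2}k_{z'}}{k_{z'}}\le\frac{\varphi_x(z')^{1/2}}{1-|z'|^2}.
\end{equation}
Also, Fact 2 and $\|y\|\le1$ give $\|Fy\|^2+\|F^*y\|^2\ge|f|^4/8$ on the circle.

\emph{Step 2: a window.} Let $\Lambda\ge C_1+1$. By dilating a fixed bump function, choose a smooth $2\pi$-periodic $\chi$ with $0\le\chi\le1$ and $[\chi]\le C/(\Lambda\delta)$, such that $\chi=1$ where $d(\theta)\le\Lambda\delta$ and $\chi=0$ where $d(\theta)\ge2\Lambda\delta$. If $2\Lambda\delta>\pi$, take $\chi=1$. Let $q=n\delta+q_0$, with $q_0\ge1$ to be chosen, and put
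\[
\xi(\theta)=\int_\R\chi(\theta')\gamma(\theta-\theta')\,d\theta',\qquad\gamma(\theta)=\frac{\sqrt q}{\delta\sqrt\pi}\,\ee^{-q\theta^2/\delta^2}.
\]
Then $0\le\xi\le1$ and $[\xi]\le[\chi]$. Moreover $\xi\ge1/2$ where $d(\theta)\le C_1\delta$, and $\xi\le\ee^{-9q}$ where $d(\theta)\ge(2\Lambda+3)\delta$.

The left side of \eqref{eq:loc} is at least $c_1/(16\delta)-C/(\Lambda\delta)$. Fix $\Lambda=\Lambda(\varepsilon)$ so that this is at least $c_1/(32\delta)$. Then
\begin{equation}\label{eq:low}
\sup_t\|\Pi(\xi y_t)\|\ge\frac{c_2}{n\delta}\ge\frac{c_2}{q},
\end{equation}
where $c_2$ does not depend on $q_0$. The left side is at most one. So $n\delta\ge c_2$ whenever $\X$ is nonempty.

\emph{Step 3: a shift of contour.} The function $\xi$ is entire, and $|\xi(\theta+i\delta)|\le\ee^q\xi(\theta)$ because $|\gamma(\theta+i\delta)|=\ee^q\gamma(\theta)$. The $j$th Fourier coefficient of $\xi(\theta+i\delta)y_t(\ee^{i\theta-\delta})$ is $\ee^{-j\delta}(\xi y_t)_j$. Therefore
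\[
\|\Pi(\xi y_t)\|^2\le\ee^{2n\delta+2q}\int_0^{2\pi}\xi(\theta)^2|y_t(\ee^{i\theta-\delta})|^2\frac{d\theta}{2\pi}.
\]
Let $\varphi^*$ be the maximum of $\varphi_x$ on the arc $\mathcal A=\{\ee^{i\theta-\delta}:d(\theta)\le(2\Lambda+3)\delta\}$. On this arc use \eqref{eq:small}, and off it use $\xi\le\ee^{-9q}$ and $\|y_t\|\le1$. Together with \eqref{eq:low}, this gives
\[
c_2^2q^{-2}\le\ee^{4q}\big(C_2\sqrt{\varphi^*}+\ee^{-18q}\big),
\]
where $C_2$ does not depend on $q_0$. Fix $q_0=q_0(\varepsilon)$ so that $(C_2+1)\ee^{-q}<c_2^2q^{-2}$ for all $q\ge q_0$. Then necessarily $\varphi^*>\ee^{-10q}$.

\emph{Step 4: conclusion.} Every $z'\in\mathcal A$ has $\delta/2\le1-|z'|\le\delta$ and $|z'-z|\le(2\Lambda+4)\delta$. Hence $\omega_{z'}\ge c_3\omega_z$, and \eqref{eq:V} gives $V_{x'}(z')\ge c_3\varepsilon$ for all $x'\in\X$. By Lemma \ref{lem:decay},
\[
\ee^{-10q}<\varphi^*\le\exp\big(-2c_3\varepsilon\,|\X\cap(-\infty,x]|\big).
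\]
This holds for every $x\in\X$, so $|\X|\le5(n\delta+q_0)/(c_3\varepsilon)$. Since $n\delta\ge c_2$, the lemma follows.
\end{proof}

\begin{Lemma}\label{lem:sum}
There is an absolute constant $\varepsilon\in(0,1/2]$ such that, for $|\zeta|=1$,
\[
\tau_h(\zeta)\le C\int_{|z|<1}|\{x:V_x(z)\ge\varepsilon\}|\;\frac{\omega_z(\zeta)\,d^2z}{(1-|z|^2)^2},
\]
where $d^2z$ is area measure.
\end{Lemma}

\begin{proof}
Put $\kappa=\sum_j\overline{u_j(\zeta)}u_j$, so that $\|\kappa\|^2=\tau_h(\zeta)$. Integrating on each eigenvector gives $\int G_x\,dx=P/2$ and $\int G_x^2\,dx=P/12$. Thus
\begin{equation}\label{eq:two}
\tau_h(\zeta)=2\int\ip{G_x\kappa}{\kappa}\,dx=12\int\|G_x\kappa\|^2\,dx.
\end{equation}
Let $\beta_x(\eta)=\|E_x(\eta)-E_x(\zeta)\|_2\in[0,1]$.
\begin{itemize}
\item \emph{Fact 5:} $\displaystyle\ip{G_x\kappa}{\kappa}=\int\frac{\beta_x(\eta)^2}{|\eta-\zeta|^2}\,dm(\eta)$, and $\displaystyle\|G_x\kappa\|^2\le C\int\frac{\beta_x(\eta)^4}{|\eta-\zeta|^2}\,dm(\eta)$.
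\end{itemize}
Map the disc onto the upper half-plane by $w=i(\zeta+z)/(\zeta-z)$. The measure $dm/|\eta-\zeta|^2$ becomes Lebesgue measure on $\R$ divided by $4\pi$, and
\begin{equation}\label{eq:area}
\frac{d^2w}{\im w}=\frac{4\,\omega_z(\zeta)\,d^2z}{(1-|z|^2)^2}.
\end{equation}
Regard $\beta_x$ as a function on $\R$, and $V_x$ as a function on the half-plane. Since $\beta_x^\#\le1$, Proposition \ref{prop:cl}(ii) gives, for any $\vartheta>0$,
\[
\int_\R\beta_x^4\le C\vartheta^2\int_\R\beta_x^2+C\,|\{\beta_x^\#>\vartheta\}|.
\]
Integrate over $x$, and use Fact 5 and both identities in \eqref{eq:two}. The result is $\tau_h(\zeta)\le C\vartheta^2\tau_h(\zeta)+C\int|\{\beta_x^\#>\vartheta\}|\,dx$. Fix an absolute $\vartheta$ so small that the first term is absorbed:
\begin{equation}\label{eq:level}
\tau_h(\zeta)\le C\int|\{\beta_x^\#>\vartheta\}|\,dx.
\end{equation}

The set $\{\beta_x^\#>\vartheta\}$ is a union of intervals $I$ with $\inf_a|I|^{-1}\int_I|\beta_x-a|>\vartheta$. Let $w$ lie in the square $I\times[|I|,2|I|]$ above such an interval, and let $\vv$ attain the minimum in $V_x(w)$. With $a=\|\vv\vv^*-E_x(\zeta)\|_2$, we have $|\beta_x-a|\le\|E_x-\vv\vv^*\|_2$. Harmonic measure at $w$ has density at least $c/|I|$ on $I$, so
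\[
\vartheta^2<\frac1{|I|}\int_I\|E_x-\vv\vv^*\|_2^2\le CV_x(w).
\]
Hence $V_x\ge\varepsilon$ on the square, for an absolute $\varepsilon\in(0,1/2]$.

The lengths of these intervals are bounded, since $\beta_x\in L^2$. By the Vitali covering lemma, a disjoint subfamily has total length at least $|\{\beta_x^\#>\vartheta\}|/5$. The corresponding squares are disjoint, and each has mass $|I|\log2$ for the measure \eqref{eq:area}. Thus $|\{\beta_x^\#>\vartheta\}|\le C\int_{V_x\ge\varepsilon}d^2w/\im w$. Insert this in \eqref{eq:level} and exchange the integrals.
\end{proof}

Lemmas \ref{lem:life} and \ref{lem:sum} now give (b). Indeed, $\omega_z(\zeta)$ has mean one on each circle $|z|=1-\delta$, so
\[
\tau_h(\zeta)\le C\int_{c/n}^1\frac{n\delta}{\delta^2}\,d\delta\le Cn\log(2n).
\]
Since $r=\int\tau_h\,dm$, the proof of Theorem \ref{thm:main} is complete.

\subsection{Proof of Theorem 2}

If $g$ is a minimizer and $n\le\tau$, then Theorem \ref{thm:main} gives $\tau\le Cn\log(2\tau)$. Since $\tau\ge1$, this proves (i).

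For (ii), let $r,B,u_j,\mu_j,P$ now refer to $\Gamma_g$. Put $Q=I-P$, $J=\sum\sgn(\mu_j)u_ju_j^*$, $p_J=\sum\sgn(\mu_j)u_j^2$ and $\K_2=H^2\ominus B^2H^2$. Then $p_J\in\K_2$, and $\|p_J\|\le\tau$ by \eqref{eq:tau}.

\begin{Lemma}\label{lem:suff}
Let $n\ge2r$, and let $w\in H^2$ be real. Suppose that $p_J+B^2w$ is a polynomial of degree less than $n$, and that $W=(w_{i+j}/(i+j+1))_{i,j\ge0}$ has $\|W\|_2<1$. Then $g$ is the unique minimizer of \eqref{eq:opt}.
\end{Lemma}

\begin{proof}
The antidiagonal sums of $M=J+T_BWT_B^*$ are the coefficients of $\ip{Mk_{\bar z}}{k_z}=p_J+B^2w$. Let $\Gamma_v$ be nuclear, with $v_0=\dots=v_{n-1}=0$. Then $\tr(M\Gamma_v)=0$: this is clear for the sequence $(\rho^kv_k)$ with $\rho<1$, and its Hankel matrix tends to $\Gamma_v$ in nuclear norm as $\rho\to1$. Since $\|X\|_*\ge\|PXP\|_*+\|QXQ\|_*$, we obtain
\[
\|\Gamma_{g+v}\|_*\ge\|\Gamma_g\|_*+\tr(J\Gamma_v)+\|Q\Gamma_vQ\|_*\ge\|\Gamma_g\|_*+(1-\|W\|_2)\|Q\Gamma_vQ\|_*.
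\]
If $Q\Gamma_vQ=0$, then $v\in\K_2$. Its numerator then has degree less than $2r$ and vanishes to order $n$ at the origin, so $v=0$.
\end{proof}

We use a Cauchy estimate for Blaschke products; compare \cite{BBCCZ}. For $z=\rho\zeta$ with $0\le\rho\le1$ and $|\zeta|=1$, we have $|1-\bar\lambda_iz|\ge|\zeta-\lambda_i|/2$. Hence
\[
1-|B(z)|^2\le\sum_i\frac{(1-\rho^2)(1-|\lambda_i|^2)}{|1-\bar\lambda_iz|^2}\le8(1-\rho)\tau.
\]
By reflection, $B^2$ is analytic and bounded by $2$ for $|z|\le(1-1/(16\tau))^{-1}$, so $|(B^2)_k|\le2\ee^{-k/(16\tau)}$. Every $f\in\K_2$ is $B^2$ times a function with only negative frequencies. It follows that
\[
\|(I-\Pi)f\|\le\epsilon_n\|f\|,\qquad\epsilon_n=32\tau\ee^{-n/(16\tau)}.
\]
If $n\ge C\tau\log(2\tau)$, then $2\tau\epsilon_n<1$ and $n\ge2r$. Let $P_2$ be the orthogonal projection onto $\K_2$. A Neumann series gives a real $f\in\K_2$ with $P_2\Pi f=p_J$ and $\|f\|\le2\tau$. Then
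\[
\Pi f-p_J=-(I-P_2)(I-\Pi)f=B^2w,\qquad\|W\|_F\le\|w\|\le2\tau\epsilon_n<1.
\]
Lemma \ref{lem:suff} now proves (ii).

\section{Discussions}

Three examples show how far Theorem \ref{thm:main} could be improved. The last one shows that the heuristic can return a higher order than padding the data with zeros.

\begin{Proposition}
(i) For $n\ge15$, some minimizer of \eqref{eq:opt} has a pole within $C/n$ of the unit circle.

(ii) For every $n$, there are data for which every minimizer has order at least $n$.

(iii) For all large $n$, some minimizer has order at least $(1+c)n$.
\end{Proposition}

\begin{proof}
(i) Let $N=\lfloor(n-1)/2\rfloor$, $\lambda=(1-6/N)^{1/2}$ and $g_k=\lambda^k$. Here $p_J=(1-B^2)/(1-z^2)$. Take $w=a(\lambda z)^N+b(\lambda z)^{2N}$. Then $p_J+B^2w$ is a polynomial of degree at most $2N$, provided that $w-(1-z^2)^{-1}$ has a double zero at $1/\lambda$. With $t=N/6-1$, this means that $a+b=-t$ and $a+2b=t/3$. So $\|W\|_2\le(|a|+|b|)/N=11t/(3N)<1$, and Lemma \ref{lem:suff} applies.

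(ii) For the data $(0,\dots,0,1)$, the leading $n\times n$ block of every completion is nonsingular.

(iii) We first show that every minimizer $h$ for $n=2$ and data $(1,1)$ has $\rank\Gamma_{S^*h}\ge2$. Otherwise $h=1+z/(1-\lambda z)$ with $|\lambda|<1$. Then $r=2$, and $B$ has the zeros $0$ and $\lambda$. The certificate of Lemma \ref{lem:cert} equals $J+QMQ$, so $p-p_J$ is divisible by $B^2$ in the disc. The polynomial $(1-\lambda z)^2(p-p_J)$ thus has four zeros and degree at most three. Hence $p=p_J$, and $(1-\lambda z)^2p$ has degree at most two. If $\lambda\ne0$, then $p$ is a constant of modulus at most one, which contradicts Lemma \ref{lem:fin}. If $\lambda=0$, then $J=(2\Gamma-P)/\sqrt5$, so the coefficient of $z^2$ in $p_J$ is $-1/\sqrt5$. This contradicts $\deg p<2$.

Next, minimize $\Phi_\alpha(v)=(1-\alpha)\|\Gamma_v\|_*+\alpha\|\Gamma_{S^*v}\|_*$ subject to $v_0=v_1=1$. As $\alpha\to0$, the minimizers are bounded, and their entrywise limit points are minimizers for $\alpha=0$. Since rank is lower semicontinuous, there is $\alpha_0\in(0,1/2)$ such that $\rank\Gamma_v\ge\rank\Gamma_{S^*v}\ge2$ for every minimizer with $0\le\alpha\le\alpha_0$.

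For large $n$, choose an integer $N$ with $\alpha=2-n/N\in[\alpha_0/2,\alpha_0]$, and put $a=n-N-1$. For any $v$, let $h(z)=z^av(z^N)$. Sorting rows and columns modulo $N$ splits $\Gamma_h$ into $a+1$ copies of $\Gamma_v$ and $N-a-1$ copies of $\Gamma_{S^*v}$, so $\|\Gamma_h\|_*=N\Phi_\alpha(v)$. Take as data the first $n$ coefficients of $z^a+z^{a+N}$. Any completion can be brought to the form $z^av(z^N)$ by setting its entries with $k\not\equiv a\pmod N$ to zero. This operation is an average of unitary transformations of the Hankel matrix, so it does not increase the nuclear norm. A minimizer of $\Phi_\alpha$ therefore gives a minimizer of \eqref{eq:opt}, whose order is at least $2N\ge(1+\alpha_0/4)n$.
\end{proof}

In computations one uses an $L\times L$ Hankel matrix with $L\ge n$, and \cite{DP} takes $L=n$. Theorem \ref{thm:main} does not hold verbatim there. For $L=n$ every single stable pole is recovered \cite{DP}, whereas part (a) excludes poles closer than $c/n$ to the circle. The theorem does describe the finite programs as $L$ grows.

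\begin{Proposition}
Fix the data, and let $\Gamma^{(L)}$ be an $L\times L$ Hankel completion of least nuclear norm. As $L\to\infty$, every entrywise limit point of $\Gamma^{(L)}$ solves \eqref{eq:opt}. Moreover, the sum of all but the $\lfloor Cn\log(2n)\rfloor$ largest singular values of $\Gamma^{(L)}$ tends to zero.
\end{Proposition}

\begin{proof}
Let $m_*$ be the optimal value of \eqref{eq:opt}. Truncating a minimizer shows that $\|\Gamma^{(L)}\|_*\le m_*$. So every subsequence has an entrywise limit point, and this limit is a minimizer by lower semicontinuity. Its rank is at most $k=\lfloor Cn\log(2n)\rfloor$. The sum of the $k$ largest singular values is also lower semicontinuous, so for $\Gamma^{(L)}$ it tends to $m_*$. The remaining sum tends to zero.
\end{proof}

Three questions are left open.
(1) Is the logarithm in Theorem \ref{thm:main}(b) necessary? For large $n$, the largest possible order lies between $(1+c)n$ and $Cn\log(2n)$. The proof spends $O(n)$ on each dyadic distance from the circle, and we do not know whether all these distances can contribute at once.
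(2) Is there a bound on the exact rank of $\Gamma^{(L)}$ which does not depend on $L$?
(3) Does part (b) hold with several inputs and outputs? Lemma \ref{lem:life} uses that $\varphi_x$ is a scalar, whereas in the matrix case activity need not produce decay in every direction.

\appendix
\section{Proofs of Facts 1 to 5}

\subsection{Proof of Fact 1}
The Fourier transform of $1/\cosh\pi t$ gives
\begin{equation}\label{eq:sech}
\int(s/s')^{it}\,d\nu(t)=\frac{2\sqrt{ss'}}{s+s'}.
\end{equation}
In the basis $(u_j)$, the operator $\Sigma^{-1/2}W\Sigma^{1/2}+\Sigma^{1/2}W\Sigma^{-1/2}$ has entries $W_{jk}(s_j+s_k)/\sqrt{s_js_k}$. By \eqref{eq:sech}, conjugation by $\Sigma^{it}$ and integration turn them into $2W_{jk}$.

\subsection{Proof of Fact 2}
Let $F_0(\eta)=\sum'\bar\eta^aZ^a$. For $f\in\K$, the numbers $\ip{Z^af}{f}=\int\eta^a|f|^2dm$ are Fourier coefficients of $|f|^2$, and so $2\re\ip{F_0(\eta)f}{f}=|f(\eta)|^2$. By \eqref{eq:sim},
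\[
\Sigma^{-1/2}F(\eta)\Sigma^{1/2}=F_0(\eta),\qquad\Sigma^{1/2}F(\eta)\Sigma^{-1/2}=JF_0(\bar\eta)^*J.
\]
Fact 1 with $W=F(\eta)$ therefore gives
\[
4\re\ip{F(\eta)y}{y}=\int\big(|y_t(\eta)|^2+|(Jy_t)(\bar\eta)|^2\big)d\nu\ge\sum_{j,k}\frac{2\sqrt{s_js_k}}{s_j+s_k}\,a_j\bar a_k,
\]
where $a_j=\ip{y}{u_j}u_j(\eta)$. The kernel
\[
\frac{2\sqrt{ss'}}{s+s'}-\psi_\sigma(s)\psi_\sigma(s')=\frac{2\sqrt{ss'}}{s+s'}\cdot\frac{s-\sigma}{s+\sigma}\cdot\frac{s'-\sigma}{s'+\sigma}
\]
is positive semidefinite by \eqref{eq:sech}. So the double sum is at least $|\sum\psi_\sigma(s_j)a_j|^2$, as claimed.

\subsection{Proof of Fact 3}
Write $R=R_x$, let $\mathbf 1\in H^2$ be the constant function, and put $\alpha^2=\ip{R\mathbf 1}{\mathbf 1}>0$. Block inversion for $H^2=\C\mathbf 1\oplus SH^2$ gives
\[
R=\alpha^{-2}(R\mathbf 1)(R\mathbf 1)^*+S(S^*R^{-1}S)^{-1}S^*.
\]
Since $S^*\Gamma^2S=\Gamma SS^*\Gamma=\Gamma^2-hh^*$, we have $S^*R^{-1}S=R^{-1}-\ee^{2x}hh^*$. Also $1-\ee^{2x}\ip{Rh}{h}=\alpha^2$, because $h=\Gamma\mathbf 1$. The Sherman--Morrison formula now gives
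\[
R-SRS^*=aa^*+bb^*,\qquad a=R\mathbf 1/\alpha,\quad b=\ee^xSRh/\alpha.
\]
Iterate, and note that $S^NRS^{*N}\to0$ strongly. This yields $R=T_aT_a^*+T_bT_b^*$, so we take $\Theta=(a,b)$. Here $a\in\C\mathbf 1+\K$ and $b\in S\K$, and both are continuous in $x$. Finally,
\[
1-|\Theta(z)|^2=(1-|z|^2)\ip{(I-R)k_z}{k_z}
\]
lies between $0$ and $(1-|z|^2)\sum_j|u_j(z)|^2$, which tends to zero as $|z|\to1$.

\subsection{Proof of Fact 4}
Let $E_-=P_-E$, and let $E[z]$ and $E_-[z]$ denote Poisson integrals. Put $D=E_--E_-[z]$ and $\hat k=k_z/\|k_z\|$. Since $E$ is Hermitian and $E_-$ is antianalytic,
\[
E-E[z]=D+D^*,\qquad P_-(E\hat k)=D\hat k.
\]
The entries of $D^*$ are analytic and vanish at $z$. After composing with an automorphism of the disc which sends $0$ to $z$, the function $D$ is thus the $P_-$ part of the bounded function $E-E[z]$. Proposition \ref{prop:cl}(i) gives $\int\|D\|_F^4\,\omega_z\,dm\le C$. With $V=V_x(z)\in[\varepsilon,1/2]$, orthogonality of $D$ and $D^*$ gives
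\[
\int\|D\|_F^2\,\omega_z\,dm=\tfrac12\big(1-\|E[z]\|_F^2\big)=V(1-V)\ge\varepsilon/2.
\]
So for one of the two coordinate vectors $\vv$, the unit vector $\wv=\vv\hat k$ satisfies
\[
\ip{T_E(I-T_E)\wv}{\wv}=\|P_-(E\wv)\|^2\ge\varepsilon/4.
\]
Define $f=T_\Theta(I-T_E)\wv=(I-R_x)T_\Theta\wv$. By polar decomposition, $T_\Theta\wv=R_x^{1/2}w$ with $\|w\|\le1$, so $f$ has the required form. By the Cauchy--Schwarz inequality,
\[
\|f\|^2=\ip{T_E(I-T_E)^2\wv}{\wv}\ge\varepsilon^2/16.
\]
Since $\Theta E=\Theta$, we also have $f=\Theta P_-(E\wv)$, and hence $|f|^2\le\|D\|_F^2\,\omega_z$. Therefore
\[
\int_{d(\theta)>C_1\delta}|f|^2\,dm\le C\Big(\int_{d(\theta)>C_1\delta}\omega_z\,dm\Big)^{1/2}\le CC_1^{-1/2}.
\]
Choose $C_1=C_1(\varepsilon)$ so that this is at most $\varepsilon^2/32$. The remaining arc has measure at most $C_1\delta$, and the integral of $|f|^2$ over it is at least $\varepsilon^2/32$. So the integral of $|f|^4$ over it is at least $(\varepsilon^2/32)^2/(C_1\delta)$.

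\subsection{Proof of Fact 5}
Put $\dv_z=(I-E)\Theta(z)^*k_z$. By \eqref{eq:G}, $\ip{G_xk_z}{k_z}=\|\dv_z\|^2$ and $G_xk_z=\Theta P_+\dv_z$. Since $(I-E(\eta))\Theta(\eta)^*=0$ and $\Theta$ is Lipschitz, $\dv_z$ is bounded uniformly in $z$. Let $z\to\zeta$, and use $G_x=PG_xP$ and $Pk_z\to\kappa$. We obtain
\[
\ip{G_x\kappa}{\kappa}=\|\dv\|^2,\qquad G_x\kappa=\Theta P_+\dv,\qquad\dv(\eta)=\frac{(I-E(\eta))\Theta(\zeta)^*}{1-\bar\zeta\eta}.
\]
Writing $\beta=\beta_x(\eta)$, we have $\beta^2=1-|\Theta(\eta)\Theta(\zeta)^*|^2$, and hence
\[
|\dv|=\frac\beta{|\eta-\zeta|},\qquad|E(\zeta)\dv|=\frac{\beta^2}{|\eta-\zeta|},\qquad|\Theta(\eta)(I-E(\zeta))|=\beta.
\]
The first of these proves the identity in Fact 5. For the inequality, split
\[
\Theta P_+\dv=\Theta P_+(E(\zeta)\dv)+\Theta(I-E(\zeta))P_+\dv.
\]
The squared norm of the first term is at most $U=\int\beta^4|\eta-\zeta|^{-2}dm$. By Proposition \ref{prop:cl}(i), the squared norm of the second is at most
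\[
\int\beta^2|P_+\dv|^2dm\le U^{1/2}\Big(\int|P_+\dv|^4|\eta-\zeta|^2dm\Big)^{1/2}\le CU^{1/2}\Big(\int|\dv|^4|\eta-\zeta|^2dm\Big)^{1/2}=CU.
\]

\end{document}
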